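# The Limit Law of the Empirical Maximum Linear Separation of Many Weak Markers in Independent Component Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We study the largest Wilcoxon–Mann–Whitney statistic over all linear combinations of $p$ markers, where $p$ grows but is of smaller order than both sample sizes. The markers are an affine image of independent variables with bounded sixth moments and densities of bounded variation. The two populations coincide or differ by a weak shift. We prove that the statistic is asymptotically normal, and we find its limiting variance and leading bias. Neither depends on the distributions of the components. The maximizing combination is asymptotically unique, even for pure noise. If $p^5$ is at most of the order of the smaller sample size, the centering is also explicit. This yields a test and, when the signal is of the same order as the overfitting, confidence intervals.

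*Key words and phrases:* Area under the ROC curve; Linear combination; Overfitting; Projection pursuit; Spherical spin glass.

## 1 Introduction

Let $X$ and $Y$ be independent vectors of $p$ markers, measured on a diseased and on a healthy subject. A linear combination $a$ has ROC area $\rho(a)=P\{a\cdot X>a\cdot Y\}$, and $\rho=\sup_a\rho(a)$ is the maximum linear separation (MLS). From independent samples of sizes $n$ and $m$, Vexler, Liu, Schisterman and Wu [17] estimate $\rho$ by

$$\hat\rho=\max_a\hat\rho(a),\qquad \hat\rho(a)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m I\{a\cdot X_i>a\cdot Y_j\}.$$

They discuss consistency and the uniqueness of a maximizer $\hat a$, give upper confidence bounds, and leave the limit distribution for later work.

For fixed $p$ and a smooth, well identified optimum, the theory of Sherman [16] applies. Fan, Han, Li and Zhou [10] extend it to growing $p$, again with a nondegenerate optimum. These results do not cover a large panel of markers that are individually weak or useless. There $\rho(a)$ is nearly flat, overfitting is at least as large as the signal, and uniform convergence bounds give only its order. How large an area does noise produce? Is the empirical optimum still unique? Does the distribution-free character of the Wilcoxon statistic survive the maximization?

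We answer these questions for the independent component model with a weak shift, defined in Section 2. Put

$$N=\min(n,m),\qquad \sigma^2=\frac1n+\frac1m,\qquad \kappa=\frac1{2\pi\sqrt3}.$$

Suppose that $p\to\infty$ and $p/N\to0$, and let $\lambda$ be the limit of $(\rho-\frac12)^2/(p\sigma^2)$. We prove that

$$(\hat\rho-\tfrac12)^2=(\rho-\tfrac12)^2+\kappa p\sigma^2+o_P(p\sigma^2),\tag{1.1}$$

$$\frac{\hat\rho-E\hat\rho}{\sigma}\ \Rightarrow\ \mathbf N\Big(0,\ \frac1{12}-\frac{\kappa^2}{2(\kappa+\lambda)}\Big),\tag{1.2}$$

and that all nearly maximizing combinations asymptotically coincide. If $p^5=O(N)$, we also determine $E\hat\rho$ to within $o(\sigma)$. For two identical populations the conclusion is then

$$\frac{\hat\rho-1/2}{\sigma}-\sqrt{\frac{p}{2\pi\sqrt3}}\ \Rightarrow\ \mathbf N\Big(0,\ \frac1{12}-\frac1{4\pi\sqrt3}\Big),$$

whatever the covariance matrix and the component distributions in the model.

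Overestimation of ROC curves fitted by logistic regression was studied in [8]. The papers [3, 13] ask which empirical distributions can be produced by projecting Gaussian data. They work at the level of laws of large numbers.

The Gaussian process that arises below is a spherical spin glass. The limiting height and the uniqueness of its peak are known [2, 11, 12]. We prove the version we need by Bolthausen's conditioning method [4], which is also used in [12]. The idea of deriving a central limit theorem from the maximizers of two correlated processes is taken from [6], and we combine it with a resampling identity in the manner of [5]. The new steps concern the rank statistic itself. They are the exclusion of directions with non-normal projections, a normal approximation for a discontinuous criterion throughout $p=o(N)$, and a comparison accurate enough to identify the centering.

Section 2 introduces the model. Section 3 proves uniqueness and (1.1). Section 4 derives the limit law, a test and confidence intervals. Section 5 gives a numerical illustration, and Section 6 discusses limitations.

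## 2 The model and its Gaussian approximation

All parameters may vary with the sample sizes, except for a constant $K$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $C,c$ for positive constants depending only on $K$. The following conditions are in force throughout.

(A0) *Independent components:* $Y$ is distributed as $y_0+AZ$ and $X$ as $y_0+A(Z+\delta)$, with $A$ nonsingular. The coordinates of $Z$ are independent. Each has mean 0, variance 1, sixth moment at most $K$, and a density of total variation at most $K$.

(A1) *Weak shift:* $\sum_j\delta_j^4\le Kp\sigma^4$, and $\lambda_p=\Delta^2/(4\pi p\sigma^2)\to\lambda$, where $\Delta=|\delta|$ is the Mahalanobis distance.

(A2) *Many markers:* $p\to\infty$ and $p/N\to0$.

Models of type (A0) are customary in high-dimensional testing (e.g. [1]). The covariance matrix is arbitrary and nonsingular, and the components may be skewed and differently distributed. The bound in (A1) holds if all $\delta_j$ are uniformly $O(\sigma)$, and for every $\delta$ with $\Delta^2=O(\sigma^2\sqrt p)$. For normal markers, after a rotation, it only requires $\Delta^2=O(p\sigma^2)$. It always implies $\lambda<\infty$ and $\Delta\le C\sqrt{p/N}$.

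By affine invariance we take $y_0=0$ and $A=I$, and restrict $a$ to the unit sphere $S$. Then $a\cdot b$ is the correlation of the scores $a\cdot Y$ and $b\cdot Y$. Let $F_a$ and $\chi_a$ be the distribution function and characteristic function of $a\cdot Z$. Define

$$W(a)=\frac{\hat\rho(a)-1/2}{\sigma},\quad \mu(a)=EW(a),\quad h=\frac{\delta}{2\sqrt\pi\,\sigma},\quad \omega_p=\sqrt{\kappa+\lambda_p},\quad\omega=\sqrt{\kappa+\lambda},$$

$$r_a(z)=F_a(a\cdot z)-\tfrac12,\qquad R(a,b)=E\,r_a(Z)r_b(Z).$$

Thus $|h|^2=\lambda_pp$ and $\|h\|_4^4=O(p)$. For normal $Z$ we have $R(a,b)=\xi(a\cdot b)$, where $\xi(q)=(2\pi)^{-1}\arcsin(q/2)$. On $[-1,1]$,

$$\xi(1)=\tfrac1{12},\qquad \tfrac1{4\pi}=\xi'(0)\le\xi'\le\xi'(1)=\kappa,\qquad|\xi''|\le\kappa/3.\tag{2.1}$$

Let $G_0$ and $H_0$ be centered Gaussian processes with covariances $R(a,b)$ and $\xi(a\cdot b)$. Put $G=\mu+G_0$ and $H(a)=h\cdot a+H_0(a)$. For $0\le t\le1$, define $G^t$ by replacing $G_0$ with $tG_0+\sqrt{1-t^2}\,\tilde G_0$, where $\tilde G_0$ is an independent copy. Define $H^t$ in the same way. Let $W^t$ be computed from data in which each observation is independently kept with probability $t$, and is otherwise replaced by an independent copy.

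Number the observations $i=1,\dots,n+m$, and let $Z_i$ be their noise vectors. Put $c_i=1/(n\sigma)$ in the first sample and $c_i=-1/(m\sigma)$ in the second. Then $\sum c_i^2=1$ and $|c_i|\le N^{-1/2}$.

We use four groups of standard facts. In them $0<\epsilon\le1$ and $\ell=\log(3/\epsilon)$.

**(F1)** For $a\in S$, the density of $a\cdot Z$ is at most $\sqrt2K$ [15, Theorem 1.2]. With Chebyshev's inequality, this gives $\sup|F_a-F_b|\le C|a-b|^{1/2}$ and $E(r_a-r_b)^2\le C|a-b|$.

The characteristic function of each coordinate is bounded by $K/|s|$. By Cramér's lemma [14, Chapter I], it is therefore bounded by $(1+cs^2)^{-1/2}$. Concavity of the logarithm now gives

$$|\chi_x(s)|\le(1+c\tau^2s^2)^{-|x|^2/(2\tau^2)}\qquad\text{if }\|x\|_\infty\le\tau.\tag{2.2}$$

Fourier inversion gives

$$\mu(a)=\frac{a\cdot\delta}{2\pi\sigma}\int|\chi_a(s)|^2\,\frac{\sin(s\,a\cdot\delta)}{s\,a\cdot\delta}\,ds.\tag{2.3}$$

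**(F2)** Indicators of halfspaces, and the kernels $I\{a\cdot(x-y)>0\}$, have uniform $L_2$ covering numbers at most $(C/u)^{Cp}$ at radius $u$. This bound is preserved by integrating out an argument, and by boundedly many sums and products. For such a bounded class with second moments at most $C\epsilon$, and a sample of size $k$,

$$E\sup_f\Big|k^{-1/2}\sum_{i\le k}(f(Z_i)-Ef)\Big|\le C\big(\sqrt{p\epsilon\ell}+p\ell/\sqrt k\big)$$

[7, Corollary 5.1]. In particular, sample means in either sample have expected uniform error $O(\sqrt{p/N})$. Symmetrization and the entropy bound for Rademacher chaos [9, Chapter 5] show that the degenerate term in Hoeffding's decomposition of $\hat\rho(a)$ has expected supremum norm at most $Cp/\sqrt{nm}$.

**(F3)** The supremum of $W(a)+W^t(b)$ over any fixed set has bounded variance, by the Efron–Stein inequality. The corresponding Gaussian suprema have bounded sub-Gaussian constants.

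**(F4)** By the Sudakov–Fernique inequality [18], of two Gaussian processes with the same mean, the one with larger increment variances has the larger expected supremum.

Suppose both processes are indexed by a subset of $S\times S$ and have increment variances at most $C$ times the distance. By Dudley's bound, their centered parts have expected oscillation at most $C\sqrt{p\epsilon\ell}$ at scale $\epsilon$. If the increment variances are ordered only up to an additive error $\epsilon$, the expected suprema are ordered up to $C\sqrt{p\epsilon\ell}$. To see this, divide the set into $(C/\epsilon)^{2p}$ cells of diameter $\epsilon$. On each cell keep the supremum of the mean and one value of the centered process. Then add independent $\mathbf N(0,\epsilon)$ variables to the dominating process.

**Lemma 2.1** *For $t\in[0,1]$, uniformly over nonempty sets $U\subset S\times S$,*

$$E\sup_U\{W(a)+W^t(b)\}-E\sup_U\{G(a)+G^t(b)\}=o(\sqrt p).$$

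*If $p^5=O(N)$, the difference is $o(1)$.*

*Proof.* By (F2), up to an error of expected supremum norm $O(p/\sqrt N)$,

$$W(a)=\mu(a)+\sum_ic_i\psi_{i,a}(Z_i).$$

Here $\psi_{i,a}(z)$ is $F_a(a\cdot z\pm a\cdot\delta)$ minus its mean, with the plus sign in the first sample. By (F1), $|\psi_{i,a}-r_a|\le C\Delta$ and $E(\psi_{i,a}-\psi_{i,b})^2\le C|a-b|$.

Discretize $U$ as in (F4), using (F2) for the empirical oscillation. Replace the maximum over cells by $Q(x)=\beta^{-1}\log\sum_le^{\beta x_l}$, at a cost of $Cp\ell/\beta$. The sums of the absolute second and third partial derivatives of $Q$ are at most $2\beta$ and $6\beta^2$.

The centered empirical vector is a sum of independent vectors. The $i$th has entries bounded by $2|c_i|$, and its covariances differ by $O(c_i^2\Delta)$ from $c_i^2$ times those of the Gaussian vector. Interpolate between the two centered vectors with coefficients $\sqrt s$ and $\sqrt{1-s}$, and differentiate $EQ$ in $s$. Integrate by parts in the Gaussian term, and expand each empirical term about the sum that omits it. The derivative is at most $C(\beta\Delta+\beta^2\sum|c_i|^3)$ in absolute value. Hence the total error is at most

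$$C\Big(\sqrt{p\epsilon\ell}+\frac{p\ell}{\sqrt N}+\frac{p\ell}{\beta}+\beta\sqrt{\frac pN}+\frac{\beta^2}{\sqrt N}\Big).$$

For the first claim take $\beta=\sqrt p/\epsilon$, pass to the limit, and let $\epsilon\to0$. For the second take $\epsilon=p^{-2}$ and $\beta=p\log^2p$. ∎

The process $G$ still depends on the component distributions, through directions with a large coordinate. The next lemma shows that these directions fall short of the level $\omega\sqrt p$.

**Lemma 2.2** *(i) If $\|a\|_\infty\to0$ and $\|b\|_\infty\to0$, then $R(a,b)-\xi(a\cdot b)\to0$ and $\mu(a)-h\cdot a=o(\sqrt p)$.*

*(ii) For every $\tau\in(0,1)$,*

$$\limsup p^{-1/2}E\sup_{\|a\|_\infty\ge\tau}G(a)<\omega,\qquad\limsup p^{-1/2}\sup_{\|a\|_\infty\ge\tau}\mu(a)\le\sqrt\lambda.$$

*The second inequality is strict if $\lambda>0$.*

*Proof.* In (i), the pair $(a\cdot Z,b\cdot Z)$ is asymptotically normal by Lyapunov's theorem, and $F_a,F_b\to\Phi$ uniformly. This gives the first claim. The second follows from (2.3) by dominated convergence, because (2.2) gives $|\chi_a(s)|^2\le(1+cs^2)^{-1}$ for all $a\in S$.

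For (ii), let $J$ index the $\lfloor\sqrt p\rfloor$ largest coordinates of $a$ in absolute value. Write $a=u_a+v_a$, with $u_a$ supported on $J$ and $v_a$ off $J$. Then

$$|u_a|\ge\tau,\qquad\|v_a\|_\infty\to0,\qquad|h\cdot u_a|\le|J|^{1/4}\|h\|_4=o(\sqrt p).$$

Partition the directions into $\exp\{O(\sqrt p\log p)\}$ classes, in each of which $J$ is fixed and $u_a$ varies by at most $1/p$. By (F3), maximizing over the classes adds only $o(\sqrt p)$ to the largest expected supremum.

Take the worst class for each $p$, along a subsequence that attains the upper limit. Along a further subsequence, $|v_a|\to s$ and $u_a\cdot Z$ converges in law to a variable $V$. By (F1), $V$ has a bounded density. Let $F$ and $f$ be the distribution function and density of $V+sg_1$, where $g_1$ is an independent standard normal variable.

For $a,b$ in the class, every limit law of $(a\cdot Z,b\cdot Z)$ is that of $(V+sg_1,V+sg_2)$, where $g_1,g_2$ are standard normal with some correlation $q$. Expand in Hermite polynomials given $V$, and use $1-q^k\le k(1-q)$. This gives

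$$E\{F(V+sg_1)-F(V+sg_2)\}^2\le2(1-q)s^2\int f^3.$$

Together with (2.3), it shows that uniformly in the class,

$$E(r_a-r_b)^2\le|v_a-v_b|^2\int f^3+o(1),\qquad\mu(a)=2\sqrt\pi\Big(\int f^2\Big)h\cdot v_a+o(\sqrt p).$$

By (F4), we may compare $G_0$ with $(\int f^3)^{1/2}g\cdot v_a$, where $g$ is a standard normal vector. The first upper limit in (ii) is therefore at most

$$\Big\{s^2\int f^3+4\pi\lambda\Big(s\int f^2\Big)^2\Big\}^{1/2}.$$

If $s>0$, then $f$ is a nondegenerate mixture of translates of the $\mathbf N(0,s^2)$ density. Strict convexity gives

$$s^2\int f^3<\kappa,\qquad s\int f^2<\frac1{2\sqrt\pi}.$$

Both inequalities also hold if $s=0$. This proves the claim for $G$. The same argument without the noise proves the claim for $\mu$. ∎

## 3 Uniqueness of the empirical optimal combination

By (2.1), the map

$$\Psi_t(x)=\frac{\lambda+t\xi'(x)}{\omega^2}$$

is a contraction of $[-1,1]$ with constant at most $1/3$. Let $u_t$ be its fixed point, so that $u_0=\lambda/\omega^2$ and $u_1=1$. Put

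$$T=\{a\in S:\|a\|_4^4\le p^{-19/20}\},$$

$$U(t,\epsilon)=\big\{(a,b)\in S\times S:\ |a\cdot b-u_t|\ge\epsilon\ \text{ or }\ |p^{-1/2}h\cdot a-\lambda/\omega|\ge\epsilon\big\}.$$

**Lemma 3.1** *(i) Both $E\sup_SH$ and $E\sup_TH$ equal $\omega_p\sqrt p+o(1)$.*

*(ii) For $t\in[0,1]$ and $\epsilon\in(0,1)$,*

$$\limsup p^{-1/2}E\sup_{U(t,\epsilon)}\{H(a)+H^t(b)\}<2\omega.$$

*Proof.* The Taylor coefficients of $\xi$ are nonnegative and its radius of convergence is 2. Hence $H_0$ extends to a smooth process on the unit ball, with covariance $\xi(a\cdot b)$.

Set $q_0=0$, $q_{j+1}=(\lambda_p+\xi'(q_j))/\omega_p^2$ and $s_j=(q_{j+1}-q_j)^{1/2}$. The $q_j$ increase strictly, and $0<1-q_j\le3^{-j}$. Start from $x_0=0$ and $\zeta_0=\nabla H_0(0)$, and let $e_1$ be the direction of $h+\zeta_0$. For $j\ge1$, define

$$x_j=x_{j-1}+s_{j-1}e_j,\qquad\zeta_j=P_j\{\nabla H_0(x_j)-\nabla H_0(x_{j-1})\},\qquad e_{j+1}=\zeta_j/|\zeta_j|.$$

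Here $P_j$ is the projection orthogonal to $e_1,\dots,e_j$, and $P_0=I$. Note that $x_i\cdot x_j=q_{\min(i,j)}$. Put $\tau_0^2=\beta_0(b)=\xi'(0)$, and for $j\ge1$,

$$\tau_j^2=\xi'(q_j)-\xi'(q_{j-1})=\omega_p^2s_j^2,\qquad\beta_j(b)=\xi'(b\cdot x_j)-\xi'(b\cdot x_{j-1}).$$

Suppose first that the $e_j$ were fixed in advance. Differentiating $\xi(a\cdot b)$ shows that the $\zeta_j$ would be independent $\mathbf N(0,\tau_j^2P_j)$ vectors, with $\operatorname{Cov}(H_0(b),\zeta_j)=\beta_j(b)P_jb$. In fact each $\zeta_j$ is a linear observation of $H_0$, chosen as a function of the earlier ones. Successive Gaussian conditioning therefore gives the same formulas. Thus $\zeta_j$ is $\mathbf N(0,\tau_j^2P_j)$ given its predecessors. Given $\zeta_0,\dots,\zeta_{k-1}$, the process $H_0$ is Gaussian with mean and covariance

$$\sum_{j<k}\frac{\beta_j(b)}{\tau_j^2}\,\zeta_j\cdot b,\qquad\xi(a\cdot b)-\sum_{j<k}\frac{\beta_j(a)\beta_j(b)}{\tau_j^2}\,a\cdot P_jb.\tag{3.1}$$

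(i) On $S$, the increments of $H_0$ have variance at most $\kappa|a-b|^2$. For a standard normal vector $g$ and any $U\subset S$, (F4) gives

$$E\sup_UH\le E\sup_{a\in U}(h+\sqrt\kappa\,g)\cdot a\le\omega_p\sqrt p.\tag{3.2}$$

Take $k=\lceil\log p\rceil$. Complete $x_k$ to a unit vector $a^\circ$ by adding a vector orthogonal to $e_1,\dots,e_k$, chosen as a function of them. Then $\beta_j(a^\circ)=\tau_j^2$, so (3.1) gives

$$EH(a^\circ)=s_0E|h+\zeta_0|+\sum_{1\le j<k}s_jE|\zeta_j|\ge\omega_pq_k\sqrt{p-k}=\omega_p\sqrt p-o(1).$$

The inequality holds because the $j$th norm has second moment $\omega_p^2s_j^2(p-j)$ and variance at most $\omega_p^2s_j^2$.

By (A1), $\|e_1\|_4=O_P(p^{-1/4})$. Each later $e_j$ is conditionally uniform on a sphere in a subspace of dimension at least $p-k$, so $E\|e_j\|_4^4\le C/p$. Since $\sum s_j\le C$ and $1-q_k\le1/p$, we get $\|a^\circ\|_4^4=O_P(1/p)$. Thus $a^\circ\in T$ with probability tending to one. It follows that $\sup_SH-\sup_TH\to0$ in probability. By (F3), it also tends to zero in mean.

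(ii) Now fix $k$, and condition on $\zeta_0,\dots,\zeta_{k-1}$. Consider a slice of $S$ on which $b\cdot e_1,\dots,b\cdot e_k$ have prescribed values. The $\beta_j$ are constant there. By (3.1), on the slice $H^t$ has mean $y\cdot b$ and increment variances at most $\nu^2|a-b|^2$, where

$$y=h+t\sum_{j<k}\frac{\beta_j}{\tau_j^2}\zeta_j,\qquad\nu^2=\kappa-t^2\sum_{j<k}\frac{\beta_j^2}{\tau_j^2}.$$

Here $\nu^2\ge0$, since it is the conditional variance of a derivative of $H^t$ at $b$ in a direction orthogonal to $b,e_1,\dots,e_k$. By (F4), the conditional expected supremum is at most that of $w\cdot b$, where $w=y+\nu g$ and $g$ is independent.

The vectors $h,\zeta_0,\dots,\zeta_{k-1},g$ have pairwise inner products $o_P(p)$, and $|\zeta_j|^2=\tau_j^2p+o_P(p)$. Consequently, for $1\le l\le k$,

$$\frac{|w|}{\sqrt p}=\omega+o_P(1),\qquad x_l=\frac{h+\sum_{j<l}\zeta_j}{\omega\sqrt p}+o_P(1),\tag{3.3}$$

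$$\frac{w}{|w|}\cdot x_l=\frac{\lambda+t\sum_{j<l}\beta_j}{\omega^2}+o_P(1)=\Psi_t(b\cdot x_{l-1})+o_P(1).$$

Now use $w\cdot b=|w|\,(1-\frac12|b-w/|w||^2)$, the uniform integrability of $|w|/\sqrt p$, and Gaussian concentration. We obtain

$$\frac{H^t(b)}{\omega\sqrt p}\le1-\frac12\max_{1\le l\le k}\{b\cdot x_l-\Psi_t(b\cdot x_{l-1})\}^2+o_P(1),\tag{3.4}$$

uniformly on the slice. A finite grid of slices and the oscillation bound in (F4) make (3.4) uniform on $S$.

Suppose that $H(a)+H^t(b)\ge(2-\eta)\omega\sqrt p$. Apply (3.4) to $H^t$ and to $H=H^1$. The contraction property gives

$$|b\cdot x_k-u_t|\le3^{-k}+3\sqrt\eta+o_P(1),\qquad|a\cdot x_k-1|\le3^{-k}+3\sqrt\eta+o_P(1).$$

Moreover $|a-x_k|^2\le2(1-a\cdot x_k)$, and $p^{-1/2}h\cdot x_k\to\lambda/\omega$ in probability by (3.3). For $k$ large and $\eta$ small, with probability tending to one no such pair lies in $U(t,\epsilon)$. The claim follows from (F3). ∎

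**Theorem 3.1** *Assume* (A0)–(A2).

*(i) The following limits hold, the last two in probability:*

$$\frac{\rho-1/2}{\sigma\sqrt p}\to\sqrt\lambda,\qquad\frac{\hat\rho-1/2}{\sigma\sqrt p}\to\sqrt{\kappa+\lambda},\qquad\frac{\rho(\hat a)-1/2}{\sigma\sqrt p}\to\frac{\lambda}{\sqrt{\kappa+\lambda}}.$$

*(ii) For every $\epsilon>0$ there is $\eta>0$ such that, with probability tending to one, any two combinations with empirical area at least $\hat\rho-\eta\sigma\sqrt p$ give scores with correlation at least $1-\epsilon$.*

*(iii) If $t\in[0,1]$ and $\hat a^t$ maximizes $W^t$, then $R(\hat a,\hat a^t)\to\xi(u_t)$ in probability.*

*Proof.* Lemma 2.2 bounds the first limit from above. For the lower bound, take $a=h/|h|$ if $\lambda>0$, and use $\rho\ge1/2$ otherwise.

Restrict attention to directions with $\|\cdot\|_\infty\le\tau$. By Lemma 2.2(i) and (F4), replacing $(G,G^t)$ by $(H,H^t)$ then changes expected suprema by an arbitrarily small multiple of $\sqrt p$, provided $\tau$ is small and $p$ is large. These directions eventually include $T$. The other directions are covered by Lemma 2.2(ii). Hence Lemmas 3.1(i) and 2.1, with (F3), give $\sup W=\omega\sqrt p+o_P(\sqrt p)$.

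Let $U$ consist of $U(t,\epsilon)$ and all pairs with $\max(\|a\|_\infty,\|b\|_\infty)\ge\tau$. For every sufficiently small $\tau$, the same comparison and Lemma 3.1(ii) give an $\eta>0$ such that

$$P\Big\{\sup_U[W(a)+W^t(b)]\le(2\omega-3\eta)\sqrt p\Big\}\to1.$$

So, with probability tending to one, no pair of directions within $\eta\sqrt p$ of the respective maxima belongs to $U$. The case $t=1$ proves (ii). It also follows that, in probability,

$$\|\hat a\|_\infty+\|\hat a^t\|_\infty\to0,\qquad\hat a\cdot\hat a^t\to u_t,\qquad p^{-1/2}h\cdot\hat a\to\lambda/\omega.$$

Lemma 2.2(i) now gives (iii) and the last limit in (i). ∎

**Remark 3.1.** Part (i) proves (1.1). It also shows that, when areas are measured from $1/2$, the MLS is to first order the geometric mean of the apparent and the actual area of the fitted combination.

## 4 Asymptotic distribution of the estimator of $\rho$

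### 4.1 Asymptotic normality

Write

$$v_\lambda=\frac1{12}-\frac{\kappa^2}{2(\kappa+\lambda)}.$$

**Theorem 4.1** *Under* (A0)–(A2), $(\hat\rho-E\hat\rho)/\sigma\Rightarrow\mathbf N(0,v_\lambda)$.

*Proof.* Put $M=\sup W$ and $M^t=\sup W^t$. Let $B_i$ indicate that observation $i$ is kept in $W^t$, and let $Z_i^*$ be further independent copies. For a function $f$ of a data set, let $D_if$ be its value minus its value when the $i$th noise vector is replaced by $Z_i^*$. Then $|D_iM|\le|c_i|$.

For functions $f$ and $g$ of the data, let $g^t$ denote $g$ evaluated on the resampled data. Differentiating the polynomial $t\mapsto E(fg^t)$ gives

$$E(fg)-Ef\,Eg=\int_0^1\frac1{2t}\sum_iE(B_i\,D_if\,D_ig^t)\,dt.\tag{4.1}$$

Take $g=M$ and $f=\exp\{\mathrm i\theta(M-EM)\}$. Since $D_if=\mathrm i\theta fD_iM+O(\theta^2c_i^2)$, we obtain

$$\frac{d}{d\theta}Ef=-\theta\int_0^1E(f\Lambda_t)\,dt+O(\theta^2N^{-1/2}),\qquad\Lambda_t=\frac1{2t}\sum_iB_i\,D_iM\,D_iM^t.\tag{4.2}$$

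We show that $\Lambda_t\to\xi(u_t)$ in $L_1$ for each $t>0$. The quantity $D_iW(a)$ is $c_i$ times a difference of two values of the empirical distribution function of the other projected sample. By (F1) and (F2),

$$|D_iW(a)-c_i\{r_a(Z_i)-r_a(Z_i^*)\}|\le|c_i|\,\epsilon_N\quad\text{for all }a,i,\tag{4.3}$$

where $E\epsilon_N=O(\sqrt{p/N})$.

Because $M$ is a maximum, $D_iM\le D_iW(\hat a)$. Because $ED_iM=0$, this one-sided inequality controls the absolute error:

$$\sum_i|c_i|\,E|D_iW(\hat a)-D_iM|=E\sum_i|c_i|\,D_iW(\hat a)=O(\sqrt{p/N}).$$

The last step uses (4.3) and the uniform law of large numbers in (F2). The same bound holds for $M^t$. Hence, up to errors tending to zero in $L_1$,

$$\Lambda_t=\frac1{2t}\sum_iB_ic_i^2\{r_{\hat a}(Z_i)-r_{\hat a}(Z_i^*)\}\{r_{\hat a^t}(Z_i)-r_{\hat a^t}(Z_i^*)\}=R(\hat a,\hat a^t)=\xi(u_t).$$

The second step is (F2), applied uniformly in both directions. The third is Theorem 3.1(iii).

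Since $E|\Lambda_t|\le1/2$, dominated convergence turns (4.2) into

$$\frac{d}{d\theta}Ef=-\theta v\,Ef+o(1),\qquad v=\int_0^1\xi(u_t)\,dt,$$

locally uniformly in $\theta$. Thus $Ef\to e^{-v\theta^2/2}$. Finally, $t\xi'(u_t)=\omega^2u_t-\lambda$, so integration by parts gives

$$v=\xi(1)-\int_{\lambda/\omega^2}^1(\omega^2u-\lambda)\,du=\frac1{12}-\frac{\kappa^2}{2\omega^2}.\qquad∎$$

**Remark 4.1.** If $\delta=0$, then $E\hat\rho$ in Theorem 4.1 may be replaced by the mean $\bar\rho$ of $\hat\rho$ over all relabellings of the pooled sample. Indeed, let $M^\Pi$ be computed after a uniformly random relabelling $\Pi$. Then $\operatorname{Var}(\bar\rho/\sigma)=\operatorname{Cov}(M,M^\Pi)$. Apply (4.1) for fixed $\Pi$ and linearize as above. This bounds the covariance by $E|\sum_ic_ic_{\Pi(i)}|/12+o(1)$. The sum has mean zero and variance $1/(n+m-1)$, so the bound tends to zero.

### 4.2 The centering constant

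The expectation $E\sup W$ is of order $\sqrt p$. To find it within $o(1)$, we need a quantitative form of Lemma 2.2(i). Skewness of the components has no first-order effect here, because $R$ is unchanged when $Z$ is replaced by $-Z$.

**Lemma 4.1** *If $a,b\in S$ and $\|a\|_4^4,\|b\|_4^4\le\epsilon\le20^{-4}$, then*

$$|R(a,b)-\xi(a\cdot b)|\le C\epsilon^{-1/5}\sum_j(\epsilon+a_j^2+b_j^2)(a_j-b_j)^2,$$

$$|\mu(a)-h\cdot a|\le C\sqrt p\,(\epsilon^{4/5}+\Delta^2).$$

*Proof.* We may assume $a\ne b$ and $a\cdot b\ge0$. Indeed, if $a\cdot b<0$, the result for $(a,-b)$ gives the bound $C\epsilon^{4/5}$, which suffices.

Let $v=(a-b)/|a-b|$, and let $x,y$ lie on the segment from $a$ to $b$. Let $Z',Z''$ be independent copies of $Z$. Differentiating the inversion formula for $F_x$ gives

$$\partial_vr_x(z)=\frac1{2\pi}\int E\big[v\cdot(z-Z')\cos\{s\,x\cdot(z-Z')\}\big]\,ds.\tag{4.4}$$

The integrand is $O((1+|v\cdot z|)(1+|s|)^{-50})$. This follows from (2.2) with $\tau=1/20$, since $|E\,(v\cdot Z)e^{\mathrm isx\cdot Z}|$ is at most $|s|$ times the largest modulus of $\chi_x(s)$ with one factor omitted. Therefore

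$$E\,\partial_vr_x(Z)\,\partial_vr_y(Z)=\frac1{4\pi^2}\iint E\Theta\,ds\,dt,$$

where, with $A_1=v\cdot(Z-Z')$ and $A_2=v\cdot(Z-Z'')$,

$$\Theta=A_1A_2\cos\{s\,x\cdot(Z-Z')\}\cos\{t\,y\cdot(Z-Z'')\}.$$

Put $L=\epsilon^{-1/40}$. The region outside $|s|,|t|\le L$ contributes $O(\epsilon)$, both for the given components and for normal ones.

Inside this square, regard the $j$th coordinates of $(Z,Z',Z'')$ as block $j$. Put $\alpha_j=|a_j|+|b_j|$ and $\gamma_{jk}=\alpha_j^{k-2}(\alpha_j^2+v_j^2)$. For $k=3,4$, derivatives of $\Theta$ of order $k$ in block $j$ are bounded by

$$CL^k\gamma_{jk}(1+|A_1|)(1+|A_2|).$$

Derivatives of order three in each of two blocks $j,l$ obey this bound with $L^6\gamma_{j3}\gamma_{l3}$ in place of $L^k\gamma_{jk}$.

Replace the blocks one at a time by standard normal blocks, expanding to third order. By the moment condition, the remainders total $O(L^4\sum_j\gamma_{j4})$. The terms of order at most two cancel. The third-order terms involve expectations of third derivatives in block $j$, with that block set to zero. In each of these, replace all the other blocks by normal ones, at a cost of $O(L^6\gamma_{j3}\sum_l\gamma_{l3})$. The resulting expectation vanishes, because $\Theta$ is even and its third derivatives are odd.

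By the Cauchy–Schwarz inequality, $(\sum_j\gamma_{j3})^2\le C\sum_j\gamma_{j4}$. After integration over the square, the error is therefore at most

$$CL^8\sum_j\gamma_{j4}\le C\epsilon^{-1/5}\sum_j(\epsilon+a_j^2+b_j^2)v_j^2.$$

Now $\frac16-2R(a,b)=E(r_a-r_b)^2$ equals $|a-b|^2$ times the average of $E\,\partial_vr_x\,\partial_vr_y$ over $x,y$ in the segment. This proves the first bound.

For the second, comparison of the factors gives $\big||\chi_a(s)|^2-e^{-s^2}\big|\le C\epsilon s^4$. Use this in (2.3) for $|s|\le L$, use (2.2) elsewhere, and note that the sine ratio is $1+O(s^2\Delta^2)$. ∎

**Theorem 4.2** *Assume* (A0)–(A2) *and $p^5=O(N)$. Then*

$$\frac1\sigma\Big\{\hat\rho-\frac12-\Big(\frac{\Delta^2}{4\pi}+\kappa p\sigma^2\Big)^{1/2}\Big\}\Rightarrow\mathbf N(0,v_\lambda).$$

*If $\lambda>0$, then also $\rho=\frac12+\Delta/(2\sqrt\pi)+o(\sigma)$.*

*Proof.* By Theorem 4.1 and Lemma 2.1, the first claim reduces to $E\sup G=\omega_p\sqrt p+o(1)$.

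Let $U\subset\{a\in S:\|a\|_4^4\le\epsilon\}$, with $\epsilon$ small. Put $\tau^2=\epsilon^{3/4}$ and $\vartheta(x)=\operatorname{sign}(x)(x^2-\tau^2)_+$. For real $x,y$,

$$(x^2+y^2)(x-y)^2\le C\tau^2(x-y)^2+C\{\vartheta(x)-\vartheta(y)\}^2.$$

This is clear if $|x|,|y|\le2\tau$. If $|x|\ge\max(|y|,2\tau)$, it follows from $|\vartheta(x)-\vartheta(y)|\ge|x||x-y|/4$.

By Lemma 4.1, the increment variances of $G_0$ and $H_0$ on $U$ thus differ by at most

$$C\epsilon^{11/20}|a-b|^2+C\epsilon^{-1/5}\sum_j\{\vartheta(a_j)-\vartheta(b_j)\}^2.$$

By (2.1), the first term is absorbed by multiplying $H_0$ by $1\pm C\epsilon^{11/20}$. The second is absorbed by adding an independent process $C\epsilon^{-1/10}\sum_jg_j\vartheta(a_j)$. Since $\sum_j|\vartheta(a_j)|\le\epsilon/\tau^2$, this process has expected supremum at most $C\epsilon^{3/20}\sqrt{\log p}$. Apply the Sudakov–Fernique inequality in both directions, and use Lemma 4.1 for the means. As $\sqrt p\,\Delta^2\to0$, we get

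$$|E\sup_UG-E\sup_UH|\le C\sqrt p\,\epsilon^{11/20}+C\epsilon^{3/20}\sqrt{\log p}+o(1).\tag{4.5}$$

For $U=T$ the right side tends to zero. Hence $E\sup_TG=\omega_p\sqrt p+o(1)$ by Lemma 3.1(i).

It remains to exclude $S\setminus T$. For $a\in S$ and $y\ne0$, we have $|a-y/|y||^2\ge\frac12\|a\|_4^2-\|y\|_4^2/|y|^2$. Therefore

$$y\cdot a\le|y|\Big(1-\frac{\|a\|_4^2}{4}\Big)+\frac{\|y\|_4^2}{2|y|}.\tag{4.6}$$

For $y=h+\sqrt\kappa\,g$, the last term has bounded expectation, since $E\|y\|_4^4=O(p)$ and $E|y|^{-2}=O(1/p)$.

Consider the dyadic shells $U=\{\epsilon/2<\|a\|_4^4\le\epsilon\}$ with $2p^{-19/20}\le\epsilon\le\epsilon_0$. If the constant $\epsilon_0$ is small, then (3.2), (4.5) and (4.6) give, for large $p$,

$$E\sup_UG\le\omega_p\sqrt p-c\sqrt{p\epsilon}+C\sqrt{\log p}\le\omega_p\sqrt p-cp^{1/40}.$$

The remaining directions have $\|a\|_\infty^2\ge\epsilon_0/2$, so they obey the last bound by Lemma 2.2(ii). For each of these $O(\log p)$ sets, (F3) gives $E(\sup_UG-\sup_TG)_+=O(p^{-1/40})$. This proves the first claim.

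Now let $\lambda>0$. Then $h/|h|\in T$ for large $p$, so Lemma 4.1 gives $\sup_T\mu=|h|+o(1)$. The shells are excluded by Lemma 4.1 and (4.6) with $y=h$. The remaining directions are excluded by Lemma 2.2(ii). Hence $\sup\mu=|h|+o(1)$, which is the second claim. ∎

### 4.3 A test and confidence intervals for $\rho$

Let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution. Define the adjusted estimator and its signal strength by

$$\tilde\rho=\tfrac12+\big\{(\hat\rho-\tfrac12)^2-\kappa p\sigma^2\big\}_+^{1/2},\qquad\tilde\lambda=\frac{(\tilde\rho-1/2)^2}{p\sigma^2}.$$

**Corollary 4.1** *Assume the conditions of Theorem 4.2.*

*(i) The test that rejects $\delta=0$ when*

$$\hat\rho>\tfrac12+\sigma\big(\sqrt{\kappa p}+z_\alpha\sqrt{v_0}\big)$$

*has limiting level $\alpha$. If $\Delta^2/(\sigma^2\sqrt p)\to\gamma<\infty$, its power tends to $\Phi\{\gamma/(8\pi\sqrt{\kappa v_0})-z_\alpha\}$, whatever the direction of $\delta$.*

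*(ii) If $\lambda>0$, the interval*

$$\tilde\rho\pm z_{\alpha/2}\,\sigma\Big(\frac1{12}+\frac{\kappa v_0}{\tilde\lambda}\Big)^{1/2}$$

*contains $\rho$ with probability tending to $1-\alpha$.*

*Proof.* In (i), $\lambda=0$ and $(\kappa p+|h|^2)^{1/2}-\sqrt{\kappa p}\to\gamma/(8\pi\sqrt\kappa)$, so Theorem 4.2 applies directly. In (ii), Theorem 4.2 and the delta method show that $(\tilde\rho-\rho)/\sigma$ is asymptotically centered normal, with variance

$$v_\lambda\frac{\kappa+\lambda}{\lambda}=\frac1{12}+\frac{\kappa v_0}{\lambda}.$$

Theorem 3.1 gives $\tilde\lambda\to\lambda$ in probability. ∎

**Remark 4.2.** For normal data, Hotelling's test has limiting power $\Phi(\gamma/\sqrt2-z_\alpha)$ against the same alternatives. Since $\gamma$ is proportional to the sample size, the relative efficiency of the test in (i) is $\sqrt2/(8\pi\sqrt{\kappa v_0})\approx0.960$. The classical value for a single marker is $3/\pi\approx0.955$.

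## 5 An example

The heart disease study in [17] has $n=143$ cases and $m=799$ controls, so that $\sigma=0.091$. Consider a hypothetical panel of 20 markers in a study of this size. If all of them are useless, Theorem 3.1 gives an apparent area of about $0.62$. If the MLS is $0.60$ and the signal is spread over the panel, the apparent area is about $0.66$, while the fitted combination actually achieves about $0.56$. These are leading-order values. We have not assessed their finite-sample accuracy by simulation.

## 6 Conclusion and discussion

In the independent component model with a weak shift, maximizing the Wilcoxon statistic over many markers produces an asymptotically unique combination and an asymptotically normal maximum. Directions with non-normal projections are strictly suboptimal, so the limiting constants do not depend on the component distributions.

The leading bias, the uniqueness and the normal limit hold throughout $p\to\infty$, $p=o(N)$. The condition $p^5=O(N)$ is needed only for the explicit centering and its corollary, and we do not claim that it is sharp. The results do not cover general dependence between the components, alternatives other than shifts, or $p$ proportional to $N$. They concern the global maximum and do not address its computation.

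## References

[1] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, **6**, 311–329.

[2] Belius, D., Černý, J., Nakajima, S. and Schmidt, M.A. (2022). Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*, **186**, 12.

[3] Bickel, P.J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA*, **115**, 9151–9156.

[4] Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, **325**, 333–366.

[5] Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.*, **36**, 1584–1610.

[6] Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, **350**, 129–173.

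[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**, 1564–1597.

[8] Copas, J.B. and Corbett, P. (2002). Overestimation of the receiver operating characteristic curve for logistic regression. *Biometrika*, **89**, 315–331.

[9] de la Peña, V.H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

[10] Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics*, **214**, 379–412.

[11] Fyodorov, Y.V. (2015). High-dimensional random fields and random matrix theory. *Markov Process. Related Fields*, **21**, 483–518.

[12] Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

[13] Montanari, A. and Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

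[14] Petrov, V.V. (1975). *Sums of Independent Random Variables*. Springer, Berlin.

[15] Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, **2015**, 9594–9617.

[16] Sherman, R.P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica*, **61**, 123–137.

[17] Vexler, A., Liu, A., Schisterman, E.F. and Wu, C. (2006). Note on distribution-free estimation of maximum linear separation of two multivariate distributions. *J. Nonparametr. Stat.*, **18**, 145–158.

[18] Vitale, R.A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, **128**, 3043–3046.
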